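# Derandomized Learning of Fourier-Sparse Functions over Arbitrary Groups

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sitharam and Straney gave deterministic algorithms for learning a function on a finite Abelian group whose spectrum lies in a subgroup $Q$. Their running time is polynomial when $Q$ is supplied. When only $|Q|$ is supplied, it is quasipolynomial, for Boolean functions over $\mathbb Z_p^r$. We show that none of these structural assumptions is needed for polynomial time learning.

The *rank* of a function on a group is the dimension of the span of its translates. Over a finite Abelian group it is the number of nonzero Fourier coefficients. From $r$ and $m$ alone we construct, in polynomial time, one training set of $r\,m^{O(1)}$ words. Every complex valued function of rank at most $m$, on *every* group with $r$ generators, is recovered exactly from its values on this set in deterministic polynomial time. The group may be non-Abelian, infinite, and unknown to the learner. The linear dependence on $r$ is optimal.

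The proof extends universal traversal from permutation actions to linear representations. It rests on a Poincaré inequality for families of subspaces, and on a gap amplification that measures dimensions in place of norms.

AMS Classification: 68Q32, 20C15, 05C48

Keywords: deterministic learning, Boolean functions, group representations, uniform training sets, expanders

## 1. Introduction

Sitharam and Straney [27] studied functions over a finite Abelian group $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_r}$ in the Always Approximately Correct (AAC) model, where the learner has membership queries and no random bits. Their main results concern functions whose Fourier transform is supported on a subgroup $Q$. If the elements of $Q$ are given, such a function is learned exactly in time polynomial in $r$, $n_1$ and $|Q|$ [27, Theorem 5]. If $Q$ is unknown, $G=\mathbb Z_p^r$ and the function is Boolean, the time bound acquires a factor $r^{\log_p|Q|}$ [27, Theorem 8]. They ask for extensions to arbitrary subsets $Q$, and to unknown subgroups of other finite Abelian groups.

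Here we obtain polynomial time for an arbitrary unknown spectrum over an arbitrary finitely generated group. We first describe which cases were within reach of earlier methods.

### 1.1. Background

For Abelian groups much is known. Kushilevitz and Mansour [15] derandomized their algorithm over the cube, and Akavia [1] finds significant coefficients deterministically over every finite Abelian group. Cheraghchi and Indyk [10] recover $m$ coefficients over $\mathbb Z_2^r$ in time $m^{1+\alpha}r^{O(1)}$, for any fixed $\alpha>0$. See [17] for cyclic groups. The samples in these algorithms depend on the group. Hyperbolic crosses, which are used in Prony's method [26], do not depend on the Abelian group, but their size is not polynomial in $r$ and $m$ jointly.

For non-Abelian groups the available tools are spectral. Expanding generating sets can be computed from a multiplication table [29], or in time polynomial in the degree of a permutation group [2]. Neither quantity is bounded in terms of $r$ and $m$. Reingold's universal traversal sequences [24], and the derandomized squaring of Rozenman and Vadhan [25], give polynomially many words that reach every point of every transitive action on $m$ points. These suffice for functions that are constant on the cosets of a subgroup of index $m$.

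Rank is much more general than index. For example, the Boolean addressing function on $j+2^j$ bits has rank at most $4^j+1$ and has no nonzero period. The spectral arguments use the fact that a connected graph on $m$ vertices has an inverse polynomial spectral gap. A representation of dimension $m$ need not be unitary, and even for a finite group its gap can be arbitrarily small.

A third line of work is algebraic. Functions of finite rank are computed by multiplicity automata, which are learnable when *equivalence* queries are added [4]. For the related problem of noncommutative identity testing, the quasipolynomial hitting sets of Forbes and Shpilka [12] were recently made polynomial [6], [19], [23]. The statement closest to ours is Lu's [19, Theorem 2.1]. It gives polynomially many noncommutative polynomials $P$ such that the vectors $P(A)v$ span the module generated by $v$, for every tuple $A$ of matrices of bounded dimension. These polynomials are linear combinations of many words, whereas a membership query evaluates a single word. For singular matrices the corresponding statement with single words is false (Section 6.1).

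As far as we know, the best explicit training sets for arbitrary groups, with size bounded in terms of $r$ and $m$, were exponential in $m$.

### 1.2. Model and Relevant Issues

The learner is told the number $r$ of generators and a bound $m$ on the rank. It names group elements by words in the generators. We require exact learning, which is the zero error case of the AAC model. The questions of [27] now take the following form.

- Can one small training set serve all functions of rank at most $m$?
- Can the same set serve all groups?
- Can the set be found, and the function reconstructed, in polynomial time?

### 1.3. Scope, Results and Significance

We prove three sets of results.

(1) The main result, Theorem 6, answers all three questions affirmatively with $r\,m^{O(1)}$ nonadaptive queries. It covers the classes of both theorems of [27] quoted above, together with the extensions requested there. The exponent of $m$ is a very large absolute constant, so the specialized algorithms of Section 1.1, and that of [27] for known $Q$, have a better dependence on $m$ where they apply. The advance is that no assumption on the group or the representation remains.

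(2) The main technical result, Theorem 5, is a universal traversal theorem for linear representations. It gives polynomially many explicit words whose images of a vector span the whole module generated by that vector.

The plan of repeatedly doubling a gap at constant cost is that of Reingold [24] and Dinur [11]. Mendel and Naor [21] used such a plan for nonlinear spectral gaps. We introduce a gap defined by dimensions of subspaces, which starts at $\Omega(1/m)$ in every representation. The two new ingredients are a Poincaré inequality for subspaces (Theorem 3) and an amplification theorem for this gap (Theorem 4).

(3) The linear dependence on $r$ is necessary, already for the Boolean classes of [27]. We also obtain explicit spanning sets for matrix group algebras and explicit test sets for quantum finite automata.

### 1.4. Organization

Section 2 fixes notation and states the two results on expanders that we use. Section 3 proves the Poincaré inequality, Section 4 constructs the words, and Section 5 gives the learner. Sections 6 and 7 contain related results and open problems.

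## 2. Preliminaries

Throughout, $r\ge1$ and $m\ge2$. We write $[N]=\{1,\dots,N\}$, and $\mathbb E_a$ for the average over $a\in[N]$.

### 2.1. Group theoretic preliminaries

A *word* is a finite string over the letters $\xi_1,\dots,\xi_r$. Inverse letters are not used. The empty word is $1$, and $\tilde w$ is the reversal of $w$. Once generators $g_1,\dots,g_r$ of a group are fixed, a word also denotes the element obtained by substituting $g_i$ for $\xi_i$.

**Definition 1** *A module is a finite dimensional complex vector space $V$ with invertible operators $A_1,\dots,A_r$. Words act on it by substitution. A submodule is a subspace $I$ with $A_iI=I$ for all $i$. A vector is cyclic if it lies in no proper submodule.*

The quotient of a module by a submodule is a module, and cyclic vectors remain cyclic in it. The dual space $V^*$ is a module under the transposed operators. There the word $w$ sends a functional $\lambda$ to $\lambda\circ\tilde w$.

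**Definition 2** *The distance between subspaces $U,W$ of $V$ is*
$$d(U,W)=\dim(U+W)-\dim(U\cap W)=\dim U+\dim W-2\dim(U\cap W).$$

This is the usual metric on subspaces. It is at least $|\dim U-\dim W|$. It is preserved by invertible maps and by passing to annihilators in $V^*$.

**Lemma 1** *Let $U,U',W,W'$ be subspaces of $V$, and let $p:V\to V/U$ be the quotient map. Then*

*(i) $d(U+U',W)+d(U\cap U',W)\le d(U,W)+d(U',W)$;*

*(ii) $d(W,U)=\dim pW+\bigl(\dim U-\dim(W\cap U)\bigr)$;*

*(iii) $d(W,W')\ge d(pW,pW')+d(W\cap U,W'\cap U)$.*

**Proof.** Since $(U\cap W)+(U'\cap W)\subseteq(U+U')\cap W$, we have
$$\dim(U\cap W)+\dim(U'\cap W)\le\dim((U+U')\cap W)+\dim(U\cap U'\cap W).$$
Together with $\dim(U+U')+\dim(U\cap U')=\dim U+\dim U'$, this gives (i). Part (ii) follows from $\dim W=\dim pW+\dim(W\cap U)$. For (iii), apply this identity to $W$, $W'$ and $W\cap W'$, and use $p(W\cap W')\subseteq pW\cap pW'$. □

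### 2.2. The Classes, the Model, and Background Results

**Definition 3** *The rank of $f:G\to\mathbb C$ is the rank of the matrix $[f(xy)]_{x,y\in G}$. The class $D_m^G$ consists of the functions of rank at most $m$, and $C_m^G$ consists of its $\{0,1\}$-valued members.*

If $G$ is finite Abelian, then $f(x+y)=\sum_q\hat f(q)\chi_q(x)\chi_q(y)$, so the rank is $|\mathrm{spt}\,\hat f|$. Thus $D_m^G$ is the union of the classes $D_0^{G,Q}$ of [27] over all sets $Q$ of size at most $m$. For any finite group the rank is $\sum_\rho\dim\rho\cdot\operatorname{rank}\hat f(\rho)$, summed over the irreducible representations. For any group, a function $u^tM(x)v$, where $M$ is an $n$-dimensional representation, has rank at most $n$. Our hypotheses have this form.

For complex valued functions we count a field operation or a zero test as one step. For Boolean functions, and for the construction of training sets, we count bit operations.

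The first background result is obtained by taking a fixed power of the Margulis–Gabber–Galil graphs; see [14, Section 8].

**Theorem 1** *There is a constant $k$ such that, for every perfect square $N$, one can compute in time $N^{O(1)}$ permutations $\pi_1,\dots,\pi_k$ of $[N]$ whose average permutation matrix is symmetric and has second eigenvalue at most $1/2$.*

We call $a$ and $\pi_j(a)$ *adjacent*, and write $\mathbb E_{a\sim b}$ for the average over $a$ and $j$ with $b=\pi_j(a)$. For vectors $z_a$ in a Hilbert space, the eigenvalue bound gives
$$\mathbb E_{a\sim b}\|z_a-z_b\|^2\ge\tfrac12\,\mathbb E_a\mathbb E_b\|z_a-z_b\|^2.\tag{1}$$

The second result is a special case of the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [8].

**Theorem 2** *There are constants $\kappa\ge1$ and $\delta>0$ such that, for every sufficiently large power of two $n$, one can compute in time $n^{O(1)}$ a bipartite multigraph with $n$ left vertices, $n/16$ right vertices and left degree $\kappa$, in which every set $Z$ of at most $\delta n$ left vertices has at least $\frac34\kappa|Z|$ neighbors.*

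## 3. Expanders and Subspaces

We show that if subspaces placed on an expander are close along its edges, then on average they are close to a single subspace.

As in the work of Lubotzky and Zelmanov [20], we replace subspaces by orthogonal projections. Distant subspaces can have nearly equal projections, so the inner product has to be chosen to suit the family. The following lemma is a one-sided variant of the scaling theorems of Barthe [3] and Forster [13] (see [5] for subspaces), proved by the same variational method.

**Lemma 2** *Let $W_1,\dots,W_N$ be subspaces of $\mathbb C^n$ such that $\mathbb E_a\dim(W_a\cap L)\le\frac12\dim L$ for every subspace $L$. Then there is an inner product for which the orthogonal projections $P_a$ onto $W_a$ satisfy $\mathbb E_aP_a\preceq\frac34\mathrm{Id}$.*

**Proof.** Let the columns of $Y_a$ be a basis of $W_a$. On the set $\Omega$ of Hermitian matrices with $0\prec H\preceq\mathrm{Id}$, define
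$$\Phi(H)=\mathbb E_a\log\det(Y_a^*HY_a)-\tfrac34\log\det H,$$
where an empty determinant is $1$.

We first show that $\Phi$ attains its infimum. Take a minimizing sequence and write
$$H_\nu=E_\nu\operatorname{diag}(e^{-t_{\nu,1}},\dots,e^{-t_{\nu,n}})E_\nu^*,\qquad t_{\nu,1}\ge\dots\ge t_{\nu,n}\ge t_{\nu,n+1}=0,$$
with $E_\nu$ unitary. After passing to a subsequence, $E_\nu\to E$. Let $L_j$ be the span of the first $j$ columns of $E$, and put
$$J_a=\{j:W_a\cap L_j\ne W_a\cap L_{j-1}\}.$$
Then $|J_a\cap[j]|=\dim(W_a\cap L_j)$.

In the basis $E$, the last nonzero coordinate of any nonzero vector of $W_a$ has its index in $J_a$. Hence the square submatrix of $E^*Y_a$ with rows $J_a$ is nonsingular. The corresponding minors of $E_\nu^*Y_a$ are therefore bounded away from zero for large $\nu$. By the Cauchy–Binet formula,
$$\log\det(Y_a^*H_\nu Y_a)\ge-\sum_{j\in J_a}t_{\nu,j}-C,$$
with $C$ independent of $\nu$ and $a$. Summation by parts and the hypothesis give
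$$\mathbb E_a\sum_{j\in J_a}t_{\nu,j}=\sum_{j=1}^n(t_{\nu,j}-t_{\nu,j+1})\,\mathbb E_a\dim(W_a\cap L_j)\le\tfrac12\sum_{j=1}^nt_{\nu,j}.$$
Thus $\Phi(H_\nu)\ge\frac14\sum_jt_{\nu,j}-C$. The numbers $t_{\nu,j}$ are therefore bounded, and a subsequence of the $H_\nu$ converges in $\Omega$ to a minimizer $H$.

Use the inner product defined by $H$, for which $P_a=Y_a(Y_a^*HY_a)^{-1}Y_a^*H$. Let $z^*Hz=1$. For $0\le s<1$ the matrix $H-sHzz^*H$ belongs to $\Omega$. The determinant formula for rank one updates gives
$$0\le\Phi(H-sHzz^*H)-\Phi(H)=\mathbb E_a\log(1-s\,z^*HP_az)-\tfrac34\log(1-s).$$
Dividing by $s$ and letting $s\to0$, we get $\mathbb E_a\,z^*HP_az\le\frac34$. □

**Theorem 3** *Let $N$ be a perfect square and let $W_1,\dots,W_N$ be subspaces of a finite dimensional complex space $V$. There is a subspace $U$ with*
$$\mathbb E_a\,d(W_a,U)\le4\,\mathbb E_{a\sim b}\,d(W_a,W_b).$$

**Proof.** Choose $U$ to minimize the left side, and let $p:V\to V/U$ be the quotient map. For a subspace $L$ of $V/U$,
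$$d(W_a,p^{-1}L)-d(W_a,U)=\dim L-2\dim(pW_a\cap L).$$
By minimality, the subspaces $pW_a$ satisfy the hypothesis of Lemma 2. Let $P_a$ be the resulting projections, and let $\bar P$ be their average. In the Hilbert–Schmidt norm,
$$\mathbb E_a\mathbb E_b\|P_a-P_b\|^2=2\operatorname{tr}(\bar P-\bar P^2)\ge\tfrac12\operatorname{tr}\bar P=\tfrac12\,\mathbb E_a\dim pW_a.$$
Also $\operatorname{tr}(P_aP_b)=\|P_aP_b\|^2\ge\dim(pW_a\cap pW_b)$, so $\|P_a-P_b\|^2\le d(pW_a,pW_b)$. Inequality (1) now gives
$$\mathbb E_a\dim pW_a\le4\,\mathbb E_{a\sim b}\,d(pW_a,pW_b).\tag{2}$$

The annihilator $U^\circ$ is a minimizer for the annihilators $W_a^\circ$, so (2) applies to them as well. The image of $W_a^\circ$ in $V^*/U^\circ=U^*$ is the annihilator of $W_a\cap U$. Hence
$$\mathbb E_a\bigl(\dim U-\dim(W_a\cap U)\bigr)\le4\,\mathbb E_{a\sim b}\,d(W_a\cap U,W_b\cap U).\tag{3}$$
Add (2) and (3), and use Lemma 1(ii) and (iii). □

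## 4. Constructing Spanning Sets of Words

For a subspace $W$ of a module, let $\operatorname{dist}(W)$ be its least distance to a submodule. The bound $m$ is fixed throughout this section.

**Definition 4** *A list of words $S=(s_1,\dots,s_N)$ has gap $\gamma\in(0,1]$ if*
$$\mathbb E_a\,d(W,s_aW)\ge\gamma\operatorname{dist}(W)$$
*for every subspace $W$ of every module of dimension at most $m$.*

### 4.1. The initial list

The letters themselves have gap $1/(rm)$. To get a training set of size linear in $r$, we start from an encoding of the letters. The construction is Spielman's [28], which Chapman, Dinur and Lubotzky [9] carried over to groups. We include a proof because we need erasure decoding.

**Lemma 3** *There is a constant $0<\eta<1/16$ with the following property. In time $r^{O(1)}$ one can write down words $c_1,\dots,c_{N_0}$, where $N_0\le16r$ is a perfect square. For any elements $g_1,\dots,g_r$ of any group, given the values of all but at most $\eta N_0$ of these words, one can compute $g_1,\dots,g_r$ in $r^{O(1)}$ steps, using only products and inverses of group elements.*

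**Proof.** In the graph of Theorem 2, if $|Z|\le\delta n$, then at least $2\cdot\frac34\kappa|Z|-\kappa|Z|\ge|Z|/2$ right vertices receive exactly one edge from $Z$. Split the right vertices into at most $n/8$ vertices of degree at most $16\kappa$. Take four copies of each, and pad with isolated vertices.

This gives $n/2$ *checks*, each a sequence of at most $16\kappa$ indices. Whenever $|Z|\le\delta n$, at least $2|Z|$ checks have exactly one entry in $Z$. Decrease $\delta$ so that $\delta<1/4$, and so that $\delta n<1$ for the small $n$ excluded from Theorem 2. For those $n$, empty checks have the stated property.

For a tuple $x$ of $n$ group elements, let $\mathrm{Ch}_n(x)$ list the products along the checks. Suppose that at most $\delta n$ entries of $x$, and at most $e$ entries of $\mathrm{Ch}_n(x)$, are unknown. While some known check has exactly one unknown factor, solve for that factor. When this *peeling* stops, at most $e/2$ entries of $x$ are unknown.

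Define tuples of length $4n$ by $\mathrm{Enc}_1(x)=(x,x,x,x)$ and
$$\mathrm{Enc}_n(x)=(x,\;z,\;\mathrm{Ch}_{2n}(z)),\qquad z=\mathrm{Enc}_{n/2}(\mathrm{Ch}_n(x)).$$
We claim that $x$ can be recovered from $\mathrm{Enc}_n(x)$ after at most $\delta n$ erasures. This is clear for $n=1$. In general, peeling leaves at most $\delta n/2$ unknown entries of $z$. By induction we obtain all of $\mathrm{Ch}_n(x)$. Peeling with $e=0$ then gives $x$.

Let $n$ be the least power of four with $n\ge r$. Let the $c_i$ be the entries of $\mathrm{Enc}_n(\xi_1,\dots,\xi_r,1,\dots,1)$, and put $\eta=\delta/4$. These words have length at most $(16\kappa)^{2\log_2n}=r^{O(1)}$. □

**Corollary 1** *The list $(c_1,\dots,c_{N_0})$ has gap $\eta/m$.*

**Proof.** Suppose $W$ is not a submodule. Its stabilizer in $GL(V)$ is a group that omits some $A_i$. By Lemma 3 it omits the values of more than $\eta N_0$ of the words. Hence $\mathbb E_a\,d(W,c_aW)\ge\eta$, while $\operatorname{dist}(W)\le m$. □

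### 4.2. Doubling the gap

Fix a list $S=(s_1,\dots,s_N)$ with $N$ a perfect square. A *family* is a tuple $\mathbf W=(W_a)_{a\in[N]}$ of subspaces of a module. Sums, intersections and images of families are taken coordinatewise, and a subspace is identified with the constant family. Put
$$\dim\mathbf W=\mathbb E_a\dim W_a,\qquad d(\mathbf W,\mathbf W')=\mathbb E_a\,d(W_a,W'_a),\qquad\operatorname{dist}(\mathbf W)=\min_I d(\mathbf W,I),$$
where $I$ ranges over the submodules.

There are $k+1$ *moves* on families:
$$(\tau_0\mathbf W)_a=s_aW_a,\qquad(\tau_j\mathbf W)_a=W_{\pi_j(a)}\quad(1\le j\le k).$$
Each move $\tau$ is a bijection that preserves sums, $\dim$ and $d$. Since $\dim\tau\mathbf W=\dim\mathbf W$,
$$\dim(\mathbf W+\tau\mathbf W)-\dim\mathbf W=\dim\mathbf W-\dim(\mathbf W\cap\tau\mathbf W)=\tfrac12d(\mathbf W,\tau\mathbf W).\tag{4}$$

A sequence $\omega$ of moves sends a constant family $W$ to the family $(w_{\omega,a}W)_a$, where
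$$w_{\emptyset,a}=1,\qquad w_{\tau_0\omega,a}=s_aw_{\omega,a},\qquad w_{\tau_j\omega,a}=w_{\omega,\pi_j(a)}\quad(j\ge1).$$
The word $w_{\omega,a}$ does not depend on the module. It is a product of at most $|\omega|$ entries of $S$.

**Lemma 4** *Suppose $S$ has gap $\gamma$. For every family $\mathbf W$ in a module of dimension at most $m$, some move $\tau$ satisfies $d(\mathbf W,\tau\mathbf W)\ge\gamma\operatorname{dist}(\mathbf W)/13$.*

**Proof.** Let $e=\max_\tau d(\mathbf W,\tau\mathbf W)$. Theorem 3 gives a subspace $U$ with $d(\mathbf W,U)\le4e$. Then
$$\gamma\operatorname{dist}(U)\le d(U,\tau_0U)\le d(U,\mathbf W)+d(\mathbf W,\tau_0\mathbf W)+d(\tau_0\mathbf W,\tau_0U)\le9e.$$
Hence $\operatorname{dist}(\mathbf W)\le4e+9e/\gamma\le13e/\gamma$. □

We next show that a lazy random sequence of moves more than repays the factor $13$. The proof adapts to subspaces the uncrossing argument of Lovász and Simonovits [18] and the evolving sets of Morris and Peres [22]. For vertex sets in graphs, the gain from taking powers was established by Kwok and Lau [16].

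**Theorem 4** *There are constants $t$ and $K$ with the following property. From a list $S$ of square length $N$ one can compute in polynomial time a list $S'$ of length $K^2N$, each entry of which is a product of at most $t$ entries of $S$. If $S$ has gap $\gamma\le1/16$, then $S'$ has gap $2\gamma$.*

**Proof.** Put $t=24\cdot416^2(k+1)$. Let $\omega_j$ be the random sequence obtained by drawing $j$ independent uniform moves and keeping each independently with probability $1/2$. Let $J$ be an independent index, equal to $t$ with probability $1/2$ and otherwise uniform in $\{0,\dots,t-1\}$.

The sequence $\omega_J$ is determined by a uniform point of a set of size $K=2t(2k+2)^t$. For each such point and each $a\in[N]$, put $K$ copies of $w_{\omega_J,a}$ into $S'$. The copies only serve to keep the length a square.

Fix a subspace $W$ of a module of dimension at most $m$, and put $\Delta_j=\mathbb E\,d(\omega_jW,W)$. The average of $d(W,sW)$ over $S'$ is
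$$\tfrac12\Delta_t+\tfrac1{2t}\sum_{j<t}\Delta_j.$$
Suppose that this is less than $2\gamma\operatorname{dist}(W)$. Put $R=8\gamma\operatorname{dist}(W)$, so that $0<R\le\operatorname{dist}(W)/2$ and
$$\Delta_t<R/2,\qquad\sum_{j<t}\Delta_j<tR/2.\tag{5}$$

Define random families, starting from $\mathbf U_0=W$. Given $\mathbf U_j$, draw a fresh uniform move $\tau$, and let $\mathbf U_{j+1}$ be $\mathbf U_j+\tau\mathbf U_j$ or $\mathbf U_j\cap\tau\mathbf U_j$, each with probability $1/2$.

*Claim:* $\mathbb E\,d(\mathbf U_j,\mathbf Y)\le\mathbb E\,d(\omega_jW,\mathbf Y)$ for every fixed family $\mathbf Y$.

This is an equality for $j=0$. For the induction step, use Lemma 1(i), and then the induction hypothesis for $\mathbf Y$ and for each $\tau^{-1}\mathbf Y$:
$$\begin{aligned}\mathbb E\,d(\mathbf U_{j+1},\mathbf Y)&\le\tfrac12\mathbb E\,d(\mathbf U_j,\mathbf Y)+\tfrac12\mathbb E\,d(\mathbf U_j,\tau^{-1}\mathbf Y)\\&\le\tfrac12\mathbb E\,d(\omega_jW,\mathbf Y)+\tfrac12\mathbb E\,d(\tau\omega_jW,\mathbf Y)\\&=\mathbb E\,d(\omega_{j+1}W,\mathbf Y).\end{aligned}$$
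This proves the claim. In particular $\mathbb E\,d(\mathbf U_j,W)\le\Delta_j$.

Let $\mathcal E_j$ be the event $d(\mathbf U_j,W)\le R$. Markov's inequality and (5) give
$$\sum_{j<t}\Pr[\mathcal E_j]\ge t/2.\tag{6}$$
Put $Z_j=\dim\mathbf U_j-\dim W$. By (4), conditionally on $\mathbf U_j$ and $\tau$, we have $Z_{j+1}=Z_j\pm\frac12d(\mathbf U_j,\tau\mathbf U_j)$ with a fair sign.

On $\mathcal E_j$ we have $|Z_j|\le R$ and $\operatorname{dist}(\mathbf U_j)\ge\operatorname{dist}(W)-R\ge\operatorname{dist}(W)/2$. By Lemma 4, with conditional probability at least $1/(k+1)$, the step then has size at least
$$h=\gamma\operatorname{dist}(W)/52=R/416.$$

Consider the convex function $\psi(z)=\sqrt{z^2+R^2}-R$. It satisfies $0\le\psi(z)\le|z|$, and $\psi''\ge1/(12R)$ on $[-2R,2R]$. The quantity
$$\tfrac12\bigl(\psi(z+s)+\psi(z-s)\bigr)-\psi(z)$$
is nonnegative and nondecreasing in $s\ge0$. If $|z|\le R$ and $s\ge h$, it is therefore at least $h^2/(24R)$. Summing the expected increments of $\psi(Z_j)$ and using (6), we get
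$$\mathbb E\,\psi(Z_t)\ge\frac t2\cdot\frac1{k+1}\cdot\frac{h^2}{24R}=\frac R2.$$
But $\mathbb E\,\psi(Z_t)\le\mathbb E|Z_t|\le\mathbb E\,d(\mathbf U_t,W)\le\Delta_t<R/2$, a contradiction. □

### 4.3. From a constant gap to spanning sets

A family stops growing quickly when it comes close to a submodule. To rule this out, we follow its growth in all quotient modules at once. No semisimplicity is assumed.

**Theorem 5** *Fix $0<\epsilon<1$. In time $(rm)^{O(1)}$ one can write down sets of words $B_1,\dots,B_N$ such that:*

*(i) $N\le r\,m^{O(1)}$ is a perfect square and a multiple of $N_0$;*

*(ii) each $B_a$ contains the empty word and has size $m^{O(1)}$;*

*(iii) for every module $V$ of dimension at most $m$ and every cyclic vector $v$, the set $\{wv:w\in B_a\}$ spans $V$ for all but at most $\epsilon N$ indices $a$.*

**Proof.** Starting from Corollary 1, apply Theorem 4 until the guaranteed gap exceeds $1/16$. This takes $O(\log m)$ rounds. The result is a list $S$ with gap $1/16$, whose length $N$ satisfies (i) and whose words have length $(rm)^{O(1)}$. Using the moves of $S$, put
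$$B_a=\{w_{\omega,a}:|\omega|\le\ell\},$$
where $\ell=O(\log m)$ is chosen below. Then $|B_a|\le(k+2)^\ell$, which gives (ii) and the time bound.

For a module $V$ with cyclic vector $v$, define
$$\mathbf W_0=\mathbb Cv,\qquad\mathbf W_{j+1}=\mathbf W_j+\sum_\tau\tau\mathbf W_j.$$
The $a$th member of $\mathbf W_j$ is the span of $\{w_{\omega,a}v:|\omega|\le j\}$. Let $\alpha_j$ be the minimum of $\dim\mathbf W_j/\dim V$ over *all* such pairs $(V,v)$ with $1\le\dim V\le m$. Then $\alpha_0\ge1/m$.

Fix a pair $(V,v)$ and a submodule $I$ nearest to $\mathbf W_j$. Write $n=\dim V$, $i=\dim I$ and $y=\dim\mathbf W_j$, and let $p:V\to V/I$ be the quotient map. The family $p\mathbf W_j$ is the $j$th family of the pair $(V/I,pv)$. Hence
$$\dim p\mathbf W_j\ge\alpha_j(n-i),$$
and this also holds when $I=V$. Moreover,
$$i-\dim(\mathbf W_j\cap I)\ge\max\{0,i-y\}\ge\alpha_j(i-y).$$
Adding these inequalities and using Lemma 1(ii), we obtain $\operatorname{dist}(\mathbf W_j)\ge\alpha_j(n-y)$.

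Put $\beta=1/416$. Lemma 4 and (4) give
$$\frac{\dim\mathbf W_{j+1}}n\ge\frac yn+\beta\alpha_j\Bigl(1-\frac yn\Bigr).$$
The right side increases with $y/n$, and $y/n\ge\alpha_j$. Therefore
$$\alpha_{j+1}\ge\alpha_j+\beta\alpha_j(1-\alpha_j).$$

While $\alpha_j\le1/2$, each step multiplies it by at least $1+\beta/2$. Afterwards each step multiplies $1-\alpha_j$ by at most $1-\beta/2$. So $\alpha_\ell\ge1-\epsilon/m$ for an explicit $\ell=O(\log(m/\epsilon))$. The members of $\mathbf W_\ell$ then have average codimension at most $\epsilon$. Codimensions are integers, so (iii) follows. □

## 5. Learning the Class $D_m^G$

Reconstruction from a submatrix of $[f(xy)]$ of full rank is the standard method for multiplicity automata; see [4]. To keep the number of queries linear in $r$, we apply it to each $B_a$ separately and match the resulting bases along the expander.

**Theorem 6** *There is a deterministic algorithm that, given $r$ and $m$, writes down in time $(rm)^{O(1)}$ a set $T_{r,m}$ of at most $r\,m^{O(1)}$ words with the following property.*

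*Let $G$ be any group, generated by $g_1,\dots,g_r$, and let $f\in D_m^G$. From the values of $f$ on $T_{r,m}$, and no other information about $G$ or $f$, a deterministic algorithm computes in $(rm)^{O(1)}$ steps the rank $n$ of $f$, vectors $u,v\in\mathbb C^n$, and the matrices $M(g_1),\dots,M(g_r)$ of a representation $M:G\to GL_n(\mathbb C)$ such that*
$$f(x)=u^tM(x)v\qquad\text{for all }x\in G.$$
*For $f\in C_m^G$ the output is rational and the algorithm uses $(rm)^{O(1)}$ bit operations. All implied constants are absolute.*

**Proof.** Apply Theorem 5 with $\epsilon=\eta/10$. Extend the list of Lemma 3 periodically to $c_1,\dots,c_N$. Define
$$T_{r,m}=\{\tilde xy:x\in B_a,\ y\in B_b,\ a\text{ and }b\text{ equal or adjacent}\}\ \cup\ \{\tilde xc_ay:a\in[N],\ x,y\in B_a\}.$$
Its size is at most $(k+2)N\max_a|B_a|^2\le r\,m^{O(1)}$.

*Finding the rank.* Let $V$ be the span of the functions $x\mapsto f(xy)$ for $y\in G$. It has dimension $n$, and $G$ acts on it by $(\rho(y)\varphi)(x)=\varphi(xy)$. The operators $\rho(g_i)$ make $V$ a module with cyclic vector $f$. Let $\lambda\in V^*$ be evaluation at the identity. Then $\lambda\rho(x)$ is evaluation at $x$. These evaluations span $V^*$, so $\lambda$ is cyclic in the dual module.

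Call $a$ *good* if $\{\rho(y)f:y\in B_a\}$ spans $V$ and $\{\lambda\rho(\tilde x):x\in B_a\}$ spans $V^*$, and call it *bad* otherwise. By Theorem 5, at most $2\epsilon N$ indices are bad. Since $f(\tilde xy)=\lambda\rho(\tilde x)\rho(y)f$, the known matrix
$$H_a=[f(\tilde xy)]_{x,y\in B_a}$$
has rank at most $n$, with equality exactly when $a$ is good. The learner thus finds $n=\max_a\operatorname{rank}H_a$ and the set of good indices. If $n=0$, it outputs the zero function.

*Local bases.* For each good $a$, choose a nonsingular $n\times n$ submatrix of $H_a$, with rows $x_{a,1},\dots,x_{a,n}$ and columns $y_{a,1},\dots,y_{a,n}$. These define isomorphisms
$$X_a:V\to\mathbb C^n,\quad\varphi\mapsto(\varphi(\tilde x_{a,i}))_i,\qquad\qquad Y_a:\mathbb C^n\to V,\quad z\mapsto\sum_jz_j\,\rho(y_{a,j})f.$$
Let $a,b$ be good, and equal or adjacent. Every entry of $X_aY_b$, $X_a\rho(c_a)Y_a$, $X_af$ and $\lambda Y_a$ is a value of $f$ on $T_{r,m}$. Multiplying the first three on the left by $(X_aY_a)^{-1}$, the learner obtains
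$$Y_a^{-1}Y_b,\qquad Y_a^{-1}\rho(c_a)Y_a,\qquad Y_a^{-1}f.\tag{7}$$

*A common basis.* Consider the subgraph of the expander induced by the good indices. Let $\Gamma$ be a component of density $\mu\le1/2$. Inequality (1), applied to its indicator, shows that
$$\Pr_{a\sim b}[a\in\Gamma,\ b\notin\Gamma]\ge\mu(1-\mu)/2\ge\mu/4.$$
In this event $b$ is bad. The events for different components are disjoint, so all such components together have density at most $8\epsilon$. At most one component has density above $1/2$. It follows that this component exists and has density at least $1-10\epsilon=1-\eta$.

Fix a vertex $o$ in it, and put
$$M(x)=Y_o^{-1}\rho(x)Y_o,\qquad u^t=\lambda Y_o,\qquad v=Y_o^{-1}f.$$
Then $u^tM(x)v=\lambda\rho(x)f=f(x)$, and $u$ and $v$ are known.

Multiplying the transition matrices in (7) along a spanning tree gives $Y_o^{-1}Y_a$ for every $a$ in the component. Conjugation then gives $M(c_a)$ for these $a$. Since $N_0$ divides $N$, at most $\eta N_0$ of the matrices $M(c_1),\dots,M(c_{N_0})$ remain unknown. Lemma 3, applied in $GL_n(\mathbb C)$, yields all the $M(g_i)$.

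*Running time.* The algorithm consists of polynomially many Gaussian eliminations and matrix products. Suppose $f$ is Boolean. Each square matrix in (7), and each product or inverse formed from them, has the form
$$Y_a^{-1}\rho(x)Y_b=(X_aY_a)^{-1}\bigl(X_a\rho(x)Y_b\bigr)\tag{8}$$
with $a,b$ good and $x\in G$. Both bracketed matrices have entries in $\{0,1\}$. By Cramer's rule, the entries of (8) are rationals of $O(m\log m)$ bits. The bit complexity is therefore polynomial. □

**Remark.** The hypothesis can be evaluated in polynomial time at any element given as a word, or as a straight-line program, in the generators. In the Boolean case, (8) bounds all intermediate values.

We now specialize to the setting of [27].

**Corollary 2** *Let $G=\mathbb Z_{n_1}\oplus\cdots\oplus\mathbb Z_{n_r}$ with $n_{i+1}\mid n_i$. The set $T_{r,m}$ is a uniform training set for all functions with at most $m$ nonzero Fourier coefficients, and each of them is learned exactly in $(rm)^{O(1)}$ steps without subclass input. Given $e^{2\pi i/n_1}$, the support and the values of $\hat f$ can be listed in $n_1(rm)^{O(1)}$ further steps.*

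**Proof.** Apply Theorem 6 to the standard generators. Here $V$ is spanned by the characters $\chi_q$ with $\hat f(q)\ne0$. So the commuting matrices $M(g_i)$ have one joint eigenline for each such $q$, and the eigenvalues on that line determine $q$. Find these lines by splitting the space under one generator at a time, trying each $n_i$th root of unity. There are never more than $m$ nonzero pieces. If $v=\sum_qv_q$ is the resulting decomposition, then $\hat f(q)=u^tv_q$. □

For a nonzero subspace $Q$ of $\mathbb Z_p^r$ we have $n_1=p\le|Q|$. The quasipolynomial bound of [27, Theorem 8] thus becomes $(r|Q|)^{O(1)}$. By [27, Lemma 3], the corollary also covers the sup norm classes $C_\epsilon^{G,Q,\infty}$, for every unknown subgroup $Q$ of order at most $m$ and every $\epsilon<1/2$.

## 6. Related Topics

### 6.1. Lower Bounds

The following standard argument shows that the dependence on $r$ in the size of $T_{r,m}$ cannot be improved. Sharper constants are known from the theory of affine blocking sets [7].

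**Lemma 5** *Let $m=2^j$ with $1\le j\le r$. Consider the Boolean functions on $\mathbb Z_2^r$ whose spectrum lies in a subgroup of order $m$. Every deterministic exact learner for this class makes at least $m(r-j+2)/2$ membership queries in the worst case.*

**Proof.** Suppose it makes fewer queries on the zero function. Fix a subspace of dimension $r-j+1$. One of its $m/2$ cosets contains at most $r-j+1$ queried points, and these lie in an affine hyperplane of that coset. The other half of the coset is an affine subspace of codimension $j$ containing no queried point. Its indicator belongs to the class and produces the same answers as the zero function. □

Invertibility is also essential. On the free monoid, the indicator of a single word of length $m-1$ has rank $m$. Distinguishing all these indicators from zero takes $r^{m-1}$ queries.

### 6.2. Identity Testing

**Corollary 3** *In each of the following cases, a set of $r\,m^{O(1)}$ words with the stated property can be written down in time $(rm)^{O(1)}$.*

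*(i) For all $A_1,\dots,A_r\in GL_m(\mathbb C)$, the values of the words span the algebra generated by the $A_i$.*

*(ii) For all unitary $m\times m$ matrices $U_1,\dots,U_r$, all unit vectors $z$ and all orthogonal projections $P$, the function $w\mapsto\|P\,w(U)z\|^2$ is determined by its values on these words.*

**Proof.** For (i), the algebra is a module of dimension at most $m^2$ under left multiplication, and the identity is a cyclic vector. Take the union of the sets in Theorem 5, with $m^2$ in place of $m$ and $\epsilon=1/2$.

The function in (ii) equals $\operatorname{tr}(P\,w(U)zz^*w(U)^{-1})$. It is a matrix coefficient of the free group acting by conjugation on $m\times m$ matrices, so its rank is at most $m^2$. Take $T_{r,m^2}$. □

Part (ii) says that the behavior of a measure-once quantum automaton with $m$ states is determined by its exact acceptance probabilities on a fixed set of polynomially many strings.

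## 7. Open Problems and Conjectures

(1) Reduce the exponent of $m$ in Theorem 6 to a small constant.

(2) Lemma 2 uses the complex numbers, while the arguments of Section 4 need only Theorem 3. We conjecture that Theorem 5 holds over every field. It would suffice to find explicit graphs of bounded degree that satisfy Theorem 3, with any absolute constant, in positive characteristic.

(3) Theorem 6 uses exact values. Extend it to Boolean functions that are only close in the sup norm to a function of rank $m$, allowing a hypothesis error as in the AAC model.

## References

1. Akavia, A.: "Finding Significant Fourier Transform Coefficients Deterministically and Locally," *ECCC Report* TR08-102, 2008.
2. Arvind, V., Mukhopadhyay, P., Nimbhorkar, P., Vasudev, Y.: "Near-Optimal Expanding Generating Sets for Solvable Permutation Groups," arXiv:1201.3181, 2012.
3. Barthe, F.: "On a Reverse Form of the Brascamp–Lieb Inequality," *Inventiones Mathematicae*, 134, 1998.
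4. Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., Varricchio, S.: "Learning Functions Represented as Multiplicity Automata," *Journal of the ACM*, 47, 2000.
5. Bennett, J., Carbery, A., Christ, M., Tao, T.: "The Brascamp–Lieb Inequalities: Finiteness, Structure and Extremals," *Geometric and Functional Analysis*, 17, 2008.
6. Bhardwaj, S., Lakhani, F., Mukhopadhyay, P., Saptharishi, R., Shastri, P., Sinhababu, A. K.: "Hitting Sets from Derivations: Waring Rank and Noncommutative ABPs," arXiv:2609.34436, 2026.
7. Bishnoi, A., D'haeseleer, J., Gijswijt, D., Potukuchi, A.: "Blocking Sets, Minimal Codes and Trifferent Codes," *Journal of the London Mathematical Society*, 109, 2024.
8. Capalbo, M., Reingold, O., Vadhan, S., Wigderson, A.: "Randomness Conductors and Constant-Degree Lossless Expanders," *Proceedings of STOC*, 2002.
9. Chapman, M., Dinur, I., Lubotzky, A.: "Non-commutative Error Correcting Codes and Proper Subgroup Testing," arXiv:2406.17372, 2024.
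10. Cheraghchi, M., Indyk, P.: "Nearly Optimal Deterministic Algorithm for Sparse Walsh-Hadamard Transform," *Proceedings of SODA*, 2016.
11. Dinur, I.: "The PCP Theorem by Gap Amplification," *Journal of the ACM*, 54, 2007.
12. Forbes, M. A., Shpilka, A.: "Quasipolynomial-Time Identity Testing of Non-commutative and Read-Once Oblivious Algebraic Branching Programs," *Proceedings of FOCS*, 2013.
13. Forster, J.: "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65, 2002.
14. Hoory, S., Linial, N., Wigderson, A.: "Expander Graphs and their Applications," *Bulletin of the AMS*, 43, 2006.
15. Kushilevitz, E., Mansour, Y.: "Learning Decision Trees Using the Fourier Spectrum," *SIAM Journal on Computing*, 22, 1993.
16. Kwok, T. C., Lau, L. C.: "Lower Bounds on Expansions of Graph Powers," *Proceedings of APPROX/RANDOM*, 2014.
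17. Li, Y., Nakos, V.: "Deterministic Sparse Fourier Transform with an $\ell_\infty$ Guarantee," arXiv:1903.00995, 2019.
18. Lovász, L., Simonovits, M.: "The Mixing Rate of Markov Chains, an Isoperimetric Inequality, and Computing the Volume," *Proceedings of FOCS*, 1990.
19. Lu, Z.: "Explicit Matrix Hitting Points for Noncommutative Algebraic Branching Programs," arXiv:2610.37677, 2026.
20. Lubotzky, A., Zelmanov, E.: "Dimension Expanders," *Journal of Algebra*, 319, 2008.
21. Mendel, M., Naor, A.: "Nonlinear Spectral Calculus and Super-Expanders," *Publications Mathématiques de l'IHÉS*, 119, 2014.
22. Morris, B., Peres, Y.: "Evolving Sets, Mixing and Heat Kernel Bounds," *Probability Theory and Related Fields*, 133, 2005.
23. OpenAI: "One Rational Matrix Hitting Point for Noncommutative Formulas," preprint, github.com/openai/math, 2026.
24. Reingold, O.: "Undirected Connectivity in Log-Space," *Journal of the ACM*, 55, 2008.
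25. Rozenman, E., Vadhan, S.: "Derandomized Squaring of Graphs," *Proceedings of APPROX/RANDOM*, 2005.
26. Sauer, T.: "Prony's Method in Several Variables: Symbolic Solutions by Universal Interpolation," *Journal of Symbolic Computation*, 84, 2018.
27. Sitharam, M., Straney, T.: "Derandomized Learning of Boolean Functions over Finite Abelian Groups," *International Journal of Foundations of Computer Science*, 12, 2001.
28. Spielman, D. A.: "Linear-Time Encodable and Decodable Error-Correcting Codes," *IEEE Transactions on Information Theory*, 42, 1996.
29. Wigderson, A., Xiao, D.: "Derandomizing the Ahlswede–Winter Matrix-Valued Chernoff Bound Using Pessimistic Estimators, and Applications," *Theory of Computing*, 4, 2008.
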